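\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\numberwithin{equation}{section}
\newcommand{\thmref}[1]{Theorem \ref{#1}}
\newcommand{\lemref}[1]{Lemma \ref{#1}}
\newcommand{\propref}[1]{Prop\-o\-si\-tion \ref{#1}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\EE}{\mathcal{E}}
\DeclareMathOperator{\pw}{pw}
\DeclareMathOperator{\codim}{codim}

\title[Pathwidth and Gram-Schmidt]{Pathwidth and the parallel complexity of Gram-Schmidt over division rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We determine exactly how many nested inversions are needed to orthogonalize a Hermitian form over a division ring of infinite dimension over an infinite center. In dimension $d$ the answer is $d-1$, for any number of processors. For generic forms supported on a graph it is the pathwidth of the graph. Consequently, a division ring with infinite center has a parallel NC algorithm of Gram-Schmidt type, in the arithmetic model, if and only if it is finite-dimensional over its center. The method also gives a formula for the inversion height of every element of a free skew field, with coefficients in any division ring.
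\end{abstract}

\maketitle

%--------------------
\section{Introduction}

In the Gram-Schmidt process each pivot is inverted before the next one is known. Over a field, determinants remove that dependence. We ask for which division rings it can be removed, and how much of it must remain for the others.

Fix a division ring $\Delta$ with center $K$, an anti-automorphism $\sigma$ with $\sigma^2=1$, and $s=\pm1$. A \emph{form} is a $(d\times d)$-matrix $B=sB^{\sigma t}$ over $\Delta$, with $d\geq 1$. To \emph{orthogonalize} $B$ is to find an invertible $A$ such that
\begin{equation}\label{eq:standard}
	ABA^{\sigma t}=B_1\oplus\cdots\oplus B_m,
\end{equation}
where each $B_i$ is $1\times 1$ or $J=\left[\begin{smallmatrix}0&1\\ s&0\end{smallmatrix}\right]$. An \emph{algorithm} for dimension $d$ is a finite computation tree. It may use $+$, $-$, $\times$, inversion, $\sigma$, equality tests, and any constants from $\Delta$. It uses at most $h$ \emph{rounds} if, in every run, the inversions are nested at most $h$ deep. A lower bound on rounds is thus a lower bound on the number of inversions, and also on parallel time with any finite number of processors.

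A form is \emph{supported on} a graph $G$ with vertices $1,\dots,d$ if $B_{ij}=0$ whenever $i$ and $j$ are distinct and non-adjacent. A \emph{path decomposition} of $G$ is a sequence of vertex sets, called bags, such that each vertex lies in a nonempty interval of bags and each edge lies within a bag. The \emph{pathwidth} $\pw(G)$ is the least possible size of the largest bag, minus one.

Among the forms supported on $G$, an \emph{open set} is the set where some square matrix $N(B)$ is invertible, each entry of $N(B)$ being a constant plus a sum of terms $\alpha B_{ij}\beta$. When $K$ is infinite any two nonempty open sets meet (Section \ref{sec:generic}). An algorithm works \emph{generically} if it is correct on a nonempty open set.

\begin{thm}\label{thm:main}
Suppose that $K$ is infinite and that $\Delta$ has infinite dimension over $K$.
\begin{enumerate}[(i)]
\item Orthogonalizing all forms of dimension $d$ requires $d-1$ rounds, and can be done with at most $d-1$ inversions in total.
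\item For every graph $G$, the least number of rounds in which the forms supported on $G$ can be orthogonalized generically is $\pw(G)$.
\item For $0\leq r<d$, the least number of rounds in which nonsingular forms of dimension $d$ can be distinguished from forms of rank at most $r$ is $r$.
\end{enumerate}
\end{thm}

\begin{coro}\label{coro:NC}
Suppose that $K$ is infinite. Forms over $\Delta$ can be orthogonalized in parallel time $(\log d)^{O(1)}$ on $d^{O(1)}$ processors if and only if $\Delta$ is finite-dimensional over $K$. Otherwise the parallel time is at least $d-1$.
\end{coro}

Wilson \cite[Theorem 1]{Wilson} gives three orthogonalization algorithms for arbitrary division rings. The first is symmetric elimination, and \thmref{thm:main}(i) shows that a slight variant of it uses the fewest inversions possible. The third is stated to run in parallel time $O(\log^3 d)$. Corollary \ref{coro:NC} shows that this statement needs a hypothesis. It holds in finite dimension over the center, which covers the examples named there. It fails for every other division ring with involution in characteristic $0$, for instance the fractions of the Weyl algebra with the formal adjoint.

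Parts (i) and (ii) come from a general formula for inversion height. Let $R$ be the tensor ring of a bimodule over a division ring $\Delta$, and let $\Gamma$ be its universal division ring of fractions. Examples are the free skew fields over $\Delta$, whether the variables commute with $\Delta$ or only with a central subfield. The \emph{height} of a matrix over $\Gamma$ is the least depth of nested inversions needed to write its entries in terms of $R$. A matrix over $R$ is \emph{linear} if its entries have degree at most $1$.

An invertible linear matrix has \emph{width} at most $h$ if row and column operations over $\Delta$ make it block upper triangular, with diagonal blocks $C_1,\dots,C_m$ of the following kind. Each $C_k$ is a rectangular matrix over $\Delta$, possibly with no rows or no columns. For each $k$, the blocks $C_1,\dots,C_k$ together have at most $h$ more rows than columns.

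\begin{thm}\label{thm:height}
Let $\Delta$ be any division ring and let $R$ and $\Gamma$ be as above.
\begin{enumerate}[(i)]
\item If a linear matrix $L$ is invertible over $\Gamma$, then the height of $L^{-1}$ is the width of $L$.
\item Write $0\neq f\in\Gamma$ as $pL^{-1}q$, with $p$ a row and $q$ a column over $\Delta$, and $L$ linear of least possible size. Then the height of $f$ is the width of $L$.
\end{enumerate}
\end{thm}

The closest predecessor is due to Reutenauer \cite{Reutenauer}. He proved that, over a commutative field, the entries of the inverse of an $(n\times n)$-matrix of distinct free variables have height $n$. His proof relates star height of rational series to cycle complexity, in the spirit of Eggan \cite{Eggan}; width plays that role here. Herbera and S\'anchez \cite[Section 1]{HS} asked for an extension to skew coefficients. \thmref{thm:height} supplies it, since that matrix has width $n$ (\lemref{lem:pw}). Hrube\v{s} and Wigderson \cite{HW} proved that noncommutative formulas for the same inverse have size $2^{\Omega(n)}$, and hence depth $\Omega(n)$, and they also discuss tests for invertibility. Those bounds concern free variables and central constants. \thmref{thm:main} is exact, holds in each individual $\Delta$, and allows branching, the involution, and noncentral constants.

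We use linear representations in the manner of Cohn and Reutenauer \cite{CR}. The passage from free variables to a given $\Delta$ follows Amitsur \cite{Amitsur}, Martindale \cite{Martindale}, and Cohn \cite[Chapter 6]{Cohn:skew}; for involutions see Rosen \cite{Rosen}. We prove the versions that we need.

Our bounds count operations in $\Delta$. They do not constrain algorithms that inspect an encoding of its elements. The upper bound in \thmref{thm:main}(ii) is for generic forms only, and \thmref{thm:main} does not cover noncommutative division rings with finite center.

Finally, we may assume that algorithms never apply $\sigma$. Since $B_{ij}^\sigma=sB_{ji}$, an algorithm can compute $\alpha^\sigma$ alongside each value $\alpha$ by the mirror-image operations, with no additional rounds. In particular it can return $A^{\sigma t}$ together with $A$.

%--------------------
\section{Elimination}\label{sec:elim}

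We begin with the easy upper bounds, which hold for every center. The following is the method of \cite[Section 2]{Wilson}, changed to prefer diagonal pivots.

\medskip
\noindent\texttt{Eliminate$(B)$:}
\begin{enumerate}[(I)]
\item \textbf{[Base case]} If $d\leq 1$ or $B=0$, stop.
\item \textbf{[Diagonal pivot]} Else, if some $B_{ii}\neq 0$, invert it, split off $[B_{ii}]$, and recurse on its Schur complement.
\item \textbf{[Hyperbolic pivot]} Else invert some $B_{ij}\neq0$ and rescale so that rows and columns $i,j$ carry the block $J$. Split off $J$ and recurse on its Schur complement.
\end{enumerate}
\medskip

Each of (II) and (III) makes one inversion and lowers the dimension, so there are at most $d-1$ inversions. To decide whether the rank is at most $r$, stop once blocks of total dimension at least $r$ have been split off, and test whether the rest is zero. This takes at most $r$ inversions.

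Now suppose that $\Delta$ is finite-dimensional over $K$. Every $K$-linear map of $\Delta$ then has the form $z\mapsto\sum\alpha_jz\beta_j$, so coordinates over $K$ cost $O(1)$ operations. By the regular representation, ranks and inverses of matrices over $\Delta$ take parallel time $O(\log^2d)$ on $d^{O(1)}$ processors \cite{Berkowitz,Mulmuley}. Comparing the ranks of initial sets of rows, and of columns, selects a maximal nonsingular submatrix, which yields null spaces. These are the subroutines needed by the block algorithm of \cite[Section 3]{Wilson}, so that algorithm runs in time $O(\log^3d)$. Thus Corollary \ref{coro:NC} follows from \thmref{thm:main}(i).

%--------------------
\section{Width and inversion height}\label{sec:width}

In this section $\Delta\subseteq\Gamma$ are any division rings, and $M$ is a $\Delta$-subbimodule of $\Gamma$ containing $\Delta$. A matrix is \emph{constant} if its entries lie in $\Delta$ and \emph{linear} if they lie in $M$. Let $R_0$ be the ring generated by $M$. Let $R_{h+1}$ be generated by $R_h$ and the inverses of its nonzero elements. The \emph{height} of a matrix is the least $h$ such that $R_h$ contains its entries.

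A \emph{separation} of a linear matrix $L$ is a pair $(U,V)$ with $ULV=0$, where $U$ is a left $\Delta$-space of constant rows and $V$ is a right $\Delta$-space of constant columns. If $L$ is $n\times n$, the \emph{order} of the separation is $n-\dim U-\dim V$. It is \emph{proper} unless it is $(\Delta^n,0)$ or $(0,\Delta^n)$. An invertible matrix has no separation of negative order. Through \propref{prop:height} we assume the converse:
\begin{equation}\tag{H}\label{eq:H}
	\text{every singular square linear matrix has a separation of negative order.}
\end{equation}

A \emph{chain} for an invertible $L$ is a sequence of separations $(U_k,V_k)$ such that
\begin{gather*}
	\Delta^n=U_0\supseteq\cdots\supseteq U_m=0,\qquad 0=V_0\subseteq\cdots\subseteq V_m=\Delta^n,\\
	U_{k-1}LV_k\subseteq\Delta\qquad(1\leq k\leq m).
\end{gather*}
The \emph{width} $w(L)$ is the least $h$ for which some chain has all orders at most $h$. Bases adapted to a chain recover the description in the introduction.

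The first lemma is the familiar rank form of \eqref{eq:H}; cf. \cite{FR}.

\begin{lemma}\label{lem:rank}
A linear matrix of rank $r$ over $\Gamma$ has a separation $(U,V)$ with $\codim U+\codim V\leq r$.
\end{lemma}

\begin{proof}
Call $\codim U+\codim V$ the cost, and let $\rho$ be the least cost. Given separations $(U,V)$ and $(U',V')$, the pairs $(U\cap U',V+V')$ and $(U+U',V\cap V')$ are separations with the same total cost. So among the separations of cost $\rho$ there is a least row space $U_{\min}$.

If there are more than $\rho$ rows, then $U_{\min}\neq0$. Restrict the rows to a hyperplane $H$ not containing $U_{\min}$. A separation with $U\subseteq H$ had cost at least $\rho+1$, so it now has cost at least $\rho$. Intersecting with $H$ does not increase cost, so the least cost is still $\rho$. Repeating this for rows and for columns leaves a $(\rho\times\rho)$-matrix with no separation of negative order. It is invertible by \eqref{eq:H}, so $\rho\leq r$.
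\end{proof}

The next lemma is the source of our lower bounds. It says that width cannot be saved by passing to a larger system of equations.

\begin{lemma}\label{lem:mono}
Let $L$ and $N$ be invertible linear matrices. If $L^{-1}=PN^{-1}Q$ with $P$ and $Q$ constant, then $w(L)\leq w(N)$.
\end{lemma}

\begin{proof}
Let $L$ and $N$ have sizes $n$ and $\nu$. The matrix $N-QLP$ is linear and annihilates $N^{-1}Q$, which has rank $n$. By \lemref{lem:rank} it has a separation $(U^*,V^*)$ with $\dim U^*+\dim V^*\geq\nu+n$. Thus
\begin{equation}\label{eq:agree}
	uNv=(uQ)L(Pv)\qquad(u\in U^*,\ v\in V^*).
\end{equation}
Put $U^\circ=\{u\in U^*:uQ=0\}$ and $V^\circ=\{v\in V^*:Pv=0\}$. Then $(U^\circ,V^*)$ and $(U^*,V^\circ)$ are separations of $N$. Their orders are nonnegative, which forces $U^*Q=\Delta^n$ and $PV^*=\Delta^n$.

To a separation $(U,V)$ of $N$ assign $U'=(U\cap U^*)Q$ and $V'=P(V\cap V^*)$. By \eqref{eq:agree} this carries a chain for $N$ to a chain for $L$. It remains to compare orders. Both $(U\cap U^\circ,V+V^*)$ and $(U+U^*,V\cap V^\circ)$ are separations of $N$, so
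\begin{align*}
	\dim(U\cap U^\circ)+\dim V+\dim V^*-\dim(V\cap V^*)&\leq\nu,\\
	\dim(V\cap V^\circ)+\dim U+\dim U^*-\dim(U\cap U^*)&\leq\nu.
\end{align*}
We have $\dim U'=\dim(U\cap U^*)-\dim(U\cap U^\circ)$, and likewise for $V'$. Adding the two inequalities gives $n-\dim U'-\dim V'\leq\nu-\dim U-\dim V$.
\end{proof}

\begin{lemma}\label{lem:rep}
Every matrix over $R_h$ can be written $PN^{-1}Q$, with $P$ and $Q$ constant and $N$ an invertible linear matrix of width at most $h$.
\end{lemma}

\begin{proof}
Let $N=\left[\begin{smallmatrix}N_1&X\\0&N_2\end{smallmatrix}\right]$ be linear, with $N_i$ invertible of size $n_i$. Chains $(U_k,V_k)$ for $N_1$ and $(U_k',V_k')$ for $N_2$ give a chain for $N$: take the pairs $(U_k\oplus\Delta^{n_2},V_k\oplus0)$ followed by the pairs $(0\oplus U'_k,\Delta^{n_1}\oplus V'_k)$. So $w(N)\leq\max\{w(N_1),w(N_2)\}$. By taking direct sums it is therefore enough to represent single elements.

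An element $\mu\in M$ is an entry of the inverse of $\left[\begin{smallmatrix}1&-\mu\\0&1\end{smallmatrix}\right]$, which has width $0$. If $f_i=p_iN_i^{-1}q_i$, then $f_1\pm f_2$ is represented by $N_1\oplus N_2$, and
\[
	f_1f_2=\begin{bmatrix}p_1&0\end{bmatrix}
	\begin{bmatrix}N_1&-q_1p_2\\0&N_2\end{bmatrix}^{-1}
	\begin{bmatrix}0\\q_2\end{bmatrix}.
\]
Neither operation raises the width. Lastly, if $f=pN^{-1}q$, then
\begin{equation}\label{eq:border}
	\widehat N=\begin{bmatrix}N&q\\p&0\end{bmatrix}
\end{equation}
is invertible exactly when $f\neq0$, and then the last diagonal entry of $\widehat N^{-1}$ is $-f^{-1}$. Pad the vectors in a chain for $N$ with a zero coordinate, and add the two improper separations at the ends. The result is a chain for $\widehat N$, so $w(\widehat N)\leq w(N)+1$.
\end{proof}

For the upper bound we reverse \eqref{eq:border}. Call an invertible linear matrix \emph{simple} if all its proper separations have positive order.

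\begin{lemma}\label{lem:delete}
Let $L$ be simple. Take a chain with orders at most $h$ and with at least one proper term. Let $H$ and $H'$ be hyperplanes with $U_k\subseteq H$ and $V_k\subseteq H'$ for all proper terms. Then the restriction $L'$ of $L$ to $H\times H'$ is invertible, and $w(L')\leq h-1$.
\end{lemma}

\begin{proof}
A separation of $L'$ is a proper separation of $L$, and its order for $L'$ is one less than its order for $L$. So $L'$ is invertible by \eqref{eq:H}. Also $h\geq1$, since there is a proper term. The proper terms, preceded by $(H,0)$ and followed by $(0,H')$, form a chain for $L'$ with orders at most $h-1$.
\end{proof}

Such hyperplanes always exist, because a proper separation of an invertible matrix has $U\neq\Delta^n$ and $V\neq\Delta^n$. The following recursion builds an expression for $L^{-1}$. Its changes of basis are constant and use no inversions in that expression.

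\medskip
\noindent\texttt{Invert$(L)$:}
\begin{enumerate}[(I)]
\item \textbf{[Constant case]} If $L$ is constant or empty, return the constant matrix $L^{-1}$.
\item \textbf{[Triangular case]} Else, if $L$ is not simple, change bases so that $L=\left[\begin{smallmatrix}L_1&X\\0&L_2\end{smallmatrix}\right]$ with $L_1,L_2$ square and nonempty. Apply {\tt Invert} to $L_1$ and $L_2$ independently. The remaining block of $L^{-1}$ is $-L_1^{-1}XL_2^{-1}$.
\item \textbf{[Simple case]} Else take a chain attaining $w(L)$. It has a proper term since $L$ is not constant. Change bases so that $L=\left[\begin{smallmatrix}L'&y\\x&\mu\end{smallmatrix}\right]$ with $L'$ as in \lemref{lem:delete}. Apply {\tt Invert} to $L'$, invert $\mu-x(L')^{-1}y$, and assemble $L^{-1}$ by the Schur complement formula.
\end{enumerate}

\begin{prop}\label{prop:height}
Assume \eqref{eq:H}, and let $L$ be an invertible linear matrix.
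\begin{enumerate}[(i)]
\item The height of $L^{-1}$ is $w(L)$.
\item If $0\neq f=pL^{-1}q$ with $p,q$ constant, and $f$ has no smaller such representation, then the height of $f$ is $w(L)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Lemmas \ref{lem:mono} and \ref{lem:rep} show that $w(L)$ is at most the height. Conversely, {\tt Invert} nests inversions at most $w(L)$ deep, by induction on the size. In case (II), $L_i^{-1}$ is a block of $L^{-1}$, so $w(L_i)\leq w(L)$ by \lemref{lem:mono}. Case (III) adds one inversion and lowers the width by at least one.

(ii) Suppose $f\in R_h$. By (i) it suffices to show that $L^{-1}$ has height at most $h$. By \lemref{lem:rep} and (i), $f=p'N^{-1}q'$ where $N^{-1}$ has height at most $h$. Let $L$ and $N$ have sizes $n$ and $\nu$. The matrix
\[
	\begin{bmatrix}L&0&q\\0&-N&q'\\p&p'&0\end{bmatrix}
\]
is singular, so it has a separation $(\widehat U,\widehat V)$ with $\dim\widehat U+\dim\widehat V\geq n+\nu+2$. The vectors with last coordinate $0$ form a separation $(U,V)$ of the invertible matrix $L\oplus(-N)$. Hence $\dim U+\dim V=n+\nu$, and each of $\widehat U,\widehat V$ contains a vector with last coordinate $1$.

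Let $U_0\subseteq U_1$ be the intersection of $U$ with $\Delta^n$ and its projection to $\Delta^n$. Define $U_0'\subseteq U_1'$ in the same way using $\Delta^\nu$, and do likewise for $V$. Then $(U_0,V_1)$ separates $L$ and $(U_1',V_0')$ separates $N$. Their orders sum to $0$, so both are $0$. The same holds for $(U_1,V_0)$ and $(U_0',V_1')$. So $L$ and $N$ are block triangular, each with three square diagonal blocks, possibly empty.

The space $U$ identifies $U_1/U_0$ with $U_1'/U_0'$, and $V$ identifies $V_1/V_0$ with $V_1'/V_0'$. Since $uLv=u'Nv'$ for $(u,u')\in U$ and $(v,v')\in V$, the two middle blocks agree in suitable bases. Thus the inverse of the middle block of $L$ has height at most $h$.

It remains to show that the outer blocks are constant. Write $L=\left[\begin{smallmatrix}C&0\\D&L'\end{smallmatrix}\right]$, where $C$ is the $(c\times c)$-block whose rows come from $U_0$, and partition vectors accordingly. A vector $(v,v',1)\in\widehat V$ gives $U_0(Lv+q)=0$, that is, $Cv_1=-q_1$. Therefore
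\[
	f=\begin{bmatrix}-p_1v_1&p_2\end{bmatrix}
	\begin{bmatrix}1&0\\-Dv_1&L'\end{bmatrix}^{-1}
	\begin{bmatrix}1\\q_2\end{bmatrix}.
\]
This representation has size $n-c+1$, and it shrinks to size $n-c$ if $v_1=0$. By minimality either $c=0$, or $c=1$ and $C=-q_1v_1^{-1}\in\Delta$. The other outer block is treated symmetrically, using $\widehat U$ and $V_0$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:height}]
Let $R$ be the tensor ring of $M_1$ and put $M=\Delta\oplus M_1$. We need only verify \eqref{eq:H}, which is essentially Cohn's \cite[Section 6.3]{Cohn:skew}. We use the defining property of $\Gamma$: an $(n\times n)$-matrix over $R$ that is singular over $\Gamma$ is the product of an $n\times(n-1)$ and an $(n-1)\times n$ matrix over $R$ \cite[Chapters 2 and 7]{Cohn:fir}.

So the columns of a singular linear $L$ lie in a right submodule $F\subseteq R^n$ with $n-1$ generators. Let $F_j$ consist of the degree $j$ components of the elements of $F$ of degree at most $j$. In a tensor ring, multiplication $F_{j-1}\otimes_\Delta M_1\to F_j$ is injective. For each $j\geq 0$ choose a right $\Delta$-basis of a complement to its image (with $F_{-1}=0$), and lift all these vectors to elements $p_i\in F$. Their leading terms freely generate $\bigoplus_jF_j$. Hence the $p_i$ are a basis of $F$, and
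\[
	\deg\sum p_iq_i=\max(\deg p_i+\deg q_i)\qquad(q_i\in R).
\]
There are at most $n-1$ of them, since $\dim F\otimes_R\Delta\leq n-1$.

Now write $L=\sum p_iq_i$ with rows $q_i$ over $R$. As $L$ is linear, in each term $p_i$ or $q_i$ is constant. Choose one constant factor from each term. The annihilators of the chosen columns and of the chosen rows form a separation of order at most $-1$.
\end{proof}

%--------------------
\section{Generic forms}\label{sec:generic}

From here through Section \ref{sec:radical}, $\Delta$ satisfies the hypotheses of \thmref{thm:main}. We construct a generic form for which \eqref{eq:H} holds.

The ring $\EE=\Delta\otimes_K\Delta^{\rm op}$ acts on $\Delta$ by $(\alpha\otimes\beta)z=\alpha z\beta$. We use two standard facts. The ring $\EE$ is simple, and by the density theorem it sends any finite $K$-independent list to any prescribed values.

A \emph{word} is an ordering $y_1\cdots y_k$ of the variables $z_1,\dots,z_k$, in which each variable appears once, as the letter $z_a$ or the letter $z_a^\sigma$. A \emph{coefficient} is an element of $\Delta^{\otimes(k+1)}$, tensored over $K$. The word with coefficient $\alpha_0\otimes\cdots\otimes\alpha_k$ denotes the function $\alpha_0y_1\alpha_1\cdots y_k\alpha_k$. We call the tensor factors slots $0,\dots,k$.

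\begin{lemma}\label{lem:indep}
If a sum $f$ of distinct words with coefficients vanishes on $\Delta^k$, then every coefficient is zero.
\end{lemma}

\begin{proof}
First, let $C\subseteq\Delta$ be a finite-dimensional $K$-space and let $c\neq0$ lie in a free left $\EE$-module. We claim that some $e\in\EE$ has $eC=0$ and $ec\neq0$. Otherwise a nonzero coordinate $e_0$ of $c$ is killed by the annihilator of $C$, so $e_0\Delta\subseteq C$ by density. The operators of finite rank then form a nonzero ideal of $\EE$. So the identity has finite rank, which is false.

Suppose that $\lambda^\sigma\neq\lambda$ for some $\lambda\in K$. Substituting $\lambda z_a$ for $z_a$ shows that the terms containing $z_a$ and those containing $z_a^\sigma$ vanish separately. Doing this for each $a$, and substituting $z_a^\sigma$ for $z_a$ where needed, we reduce to sums without $\sigma$. So we may assume that $\sigma$ is $K$-linear or does not occur.

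We induct on $k$, the case $k=0$ being clear. Suppose a word $\omega$, with first letter $y_0$, has nonzero coefficient. Let $y\neq y_0$ be a letter occurring in $f$. For $e=\sum\alpha_j\otimes\beta_j$ consider
\[
	\sum_j\alpha_j\,f\big|_{y\mapsto\beta_jy,\ \ y^\sigma\mapsto y^\sigma\beta_j^\sigma}.
\]
This also vanishes on $\Delta^k$, and it is obtained by changing each coefficient separately. If a word begins with $y$, then $e$ is applied to slot $0$. For any other word, $\alpha_j$ acts on slot $0$ and $\beta_j$ acts on a different slot: on the right of the slot before $y$, or as $\beta_j^\sigma$ on the left of the slot after $y^\sigma$. That action makes $\Delta^{\otimes(k+1)}$ a free left $\EE$-module. By the claim, some $e$ removes all words beginning with $y$ and keeps $\omega$.

After doing this for every $y\neq y_0$ we have a vanishing sum $\sum_i\gamma_iy_0f_i$. Here the $\gamma_i$ are $K$-independent, and the $f_i$ are sums of words in the other variables, with some coefficient nonzero. For any values of those variables $\sum\gamma_i\otimes f_i\in\EE$ acts as zero, so it is zero. Thus every $f_i$ vanishes on $\Delta^{k-1}$, contrary to induction.
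\end{proof}

Let $K_0$ be the fixed field of $\sigma$ in $K$; it is infinite. Let $\Lambda$ be a division ring with $K_0$ in its center, and let $\Lambda(\tau)$ be the division ring of fractions of $\Lambda[\tau]$, with $\tau$ central. A nonzero polynomial has finitely many roots in $K_0$. So each element of $\Lambda(\tau)$ lies in $\Lambda[[\tau-\lambda]]$ for all but finitely many $\lambda\in K_0$, and there it can be evaluated at $\lambda$ by a ring homomorphism. It follows that:
\begin{itemize}
\item[(S)] A nonzero element of $\Lambda(\tau)$ is nonzero at all but finitely many $\lambda\in K_0$. A square matrix over $\Lambda[\tau]$ is invertible over $\Lambda(\tau)$ if and only if it is invertible at one $\lambda\in K_0$, and then it is invertible at all but finitely many.
\end{itemize}

Fix $G$ and let $W$ be the $K_0$-space of forms supported on $G$. Call $(i,j)$ a \emph{position} if $i$ and $j$ are equal or adjacent. A \emph{linear function} is $\ell(B)=\gamma+\sum e_{ij}(B_{ij})$, summed over positions, with $\gamma\in\Delta$ and $e_{ij}\in\EE$. An \emph{elementary form} is $zE_{ij}+sz^\sigma E_{ji}$, where $(i,j)$ is a position, $E_{ij}$ is a matrix unit, and $z\in\Delta$. By \lemref{lem:indep} with $k=1$:
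\begin{equation}\label{eq:direct}
	\text{if $\ell$ vanishes on all elementary forms, then $\gamma=0$ and all $e_{ij}=0$.}
\end{equation}
The same lemma provides a nonzero element $\epsilon=z+sz^\sigma$. Thus $\epsilon I\in W$.

If matrices $N_1,N_2$ of linear functions are invertible at $B_1,B_2\in W$ respectively, then by (S) both are invertible at some $B_1+\lambda(B_2-B_1)$ with $\lambda\in K_0$. So two nonempty open sets meet in a nonempty open set, defined by $N_1\oplus N_2$. Choose an ultrafilter $\mathcal U$ on $W$ containing all nonempty open sets. Let $\Gamma=\Delta^W/\mathcal U$ be the ultrapower; it is a division ring with involution, containing $\Delta$, with $K$ in its center. The \emph{generic form} $\BB$ is the matrix over $\Gamma$ represented by the identity map of $W$. For a square matrix $N$ of linear functions,
\begin{equation}\label{eq:generic}
	N(\BB)\text{ is invertible}\iff N(B)\text{ is invertible for some }B\in W.
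\end{equation}
Put $M=\Delta+\sum\Delta\BB_{ij}\Delta$, summed over positions. By \eqref{eq:direct} and \eqref{eq:generic} these $\BB_{ij}$ are nonzero and the sum is direct. Since $\epsilon I\in W$, every principal submatrix of $\BB$ is invertible.

The next proof uses the Wong sequence argument of \cite{FR,IKQS}.

\begin{prop}\label{prop:H}
The bimodule $M\subseteq\Gamma$ satisfies \eqref{eq:H}.
\end{prop}

\begin{proof}
Let $N$ be an $(n\times n)$-matrix of linear functions with $N(\BB)$ singular. Choose $B_0\in W$ where the rank $r$ of $N$ is largest. Then $r<n$ by \eqref{eq:generic}. After constant changes of basis,
\[
	N(B_0+Y)=\begin{bmatrix}I_r+N_{11}(Y)&N_{12}(Y)\\N_{21}(Y)&N_{22}(Y)\end{bmatrix},
\]
where the $N_{ab}$ have no constant terms. Fix $Y\in W$. By maximality of $r$, the Schur complement
\[
	\tau N_{22}(Y)-\tau^2N_{21}(Y)\big(I+\tau N_{11}(Y)\big)^{-1}N_{12}(Y)
\]
vanishes at all but finitely many points of $K_0$. By (S) it is zero. Expanding in $\tau$ gives $N_{22}(Y)=0$ and $N_{21}(Y)N_{11}(Y)^kN_{12}(Y)=0$ for all $k\geq0$.

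In every characteristic, a multi-additive function that vanishes on the diagonal has zero sum over the permutations of its arguments, by inclusion and exclusion. Apply this with elementary forms $Y_0,\dots,Y_{k+1}$, each in its own variable. Different permutations contribute different words, so \lemref{lem:indep} gives
\[
	N_{21}(Y_0)N_{11}(Y_1)\cdots N_{11}(Y_k)N_{12}(Y_{k+1})=0.
\]
Let $T\subseteq\Delta^r$ be spanned by the columns of all $N_{11}(Y_1)\cdots N_{11}(Y_k)N_{12}(Y_{k+1})$, with $k\geq0$ and the $Y_l$ elementary. Let $T^\perp$ be the space of rows annihilating $T$. Put $U=T^\perp\oplus\Delta^{n-r}$ and $V=T\oplus\Delta^{n-r}$. Then $UN(B_0+Y)V=0$ for all elementary $Y$, and hence for all $Y\in W$ by \eqref{eq:direct}. So $(U,V)$ is a separation of $N(\BB)$, of order $r-n<0$.
\end{proof}

An \emph{expression} is built from constants and the entries of a form by ring operations and inversion. It is \emph{defined} at a matrix if evaluating it there never inverts zero.

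\begin{lemma}\label{lem:transfer}
Let $\varphi$ be an expression defined at $\BB$.
\begin{enumerate}[(a)]
\item $\varphi$ is defined on a nonempty open set.
\item If $\varphi(\BB)=0$, then $\varphi(B)=0$ at every $B\in W$ where $\varphi$ is defined.
\end{enumerate}
Moreover, for each $B_0\in W$ there is an embedding $\theta:\bigcup_hR_h\to\Gamma((\tau))$ that fixes $\Delta$ and sends $\BB$ to $B_0+\tau\BB$.
\end{lemma}

\begin{proof}
The constructions in \lemref{lem:rep}, followed by \eqref{eq:border}, attach to each expression $\psi$ a matrix $N_\psi$ of linear functions. Wherever $\psi$ is defined, it is nonzero exactly when $N_\psi$ is invertible. For (a), intersect the open sets given by $N_\psi$ for the subexpressions $\psi$ that $\varphi$ inverts. Part (b) is \eqref{eq:generic} for $N_\varphi$.

For $0\neq\lambda\in K_0$ the map $B\mapsto B_0+\lambda B$ permutes $W$. So by (S) and \eqref{eq:generic}, the same matrices $N$ are invertible at $\BB$ and at $B_0+\tau\BB$. By induction on expressions, the same expressions are defined at these two points, and the same ones vanish. This defines $\theta$.
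\end{proof}

%--------------------
\section{Optimal methods}\label{sec:optimal}

\begin{lemma}\label{lem:pw}
In the setting of Section \ref{sec:width}, let $L$ be an invertible linear matrix whose nonzero entries occupy exactly the positions of $G$. If the sum $\Delta+\sum\Delta L_{ij}\Delta$ is direct, then $w(L)=\pw(G)+1$. If also $G$ is connected, then $L$ is simple.
\end{lemma}

\begin{proof}
The \emph{support} of a subspace is the set of coordinates that are not identically zero on it. Its size is at least the dimension. If $uLv\in\Delta$ for constant $u$ and $v$, then directness gives $u_iL_{ij}v_j=0$ at each position, so $u_i=0$ or $v_j=0$. Hence $ULV\subseteq\Delta$ implies that the supports of $U$ and $V$ are disjoint, with no edge between them. For a separation of order $0$ they must partition the vertices. This proves the last assertion.

Take a chain, and let $S_k$ and $T_k$ be the supports of $U_k$ and $V_k$. Let $X_k$ be the complement of $S_k\cup T_k$. Its size is at most the order of $(U_k,V_k)$. Let $a_i$ be the first $k$ with $i\notin S_k$, and let $b_i$ be the first $k$ with $i\in T_k$. Then $i\in X_k$ exactly when $a_i\leq k<b_i$. If $(i,j)$ is a position and $k=b_j$, then $U_{k-1}LV_k\subseteq\Delta$ forces $i\notin S_{k-1}$, so $a_i<b_j$. Thus the intervals $[a_i,b_i)$ are nonempty, and those of adjacent vertices meet. So the $X_k$ form a path decomposition and $\pw(G)+1\leq w(L)$.

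Conversely, let $X_1,\dots,X_{m-1}$ be a path decomposition and put $X_0=X_m=\emptyset$. Let $U_k$ be the coordinate space on the vertices lying only in bags after $X_k$. Let $V_k$ be the coordinate space on those lying only in bags before $X_k$. Then $U_{k-1}LV_k=0$, so this is a chain, and its orders are the $|X_k|$.
\end{proof}

The following algorithm has no tests. We write $B[S,T]$ for the submatrix with rows $S$ and columns $T$.

\medskip
\noindent\texttt{DecomposeByPaths$(B)$:}
\begin{enumerate}[(I)]
\item \textbf{[Order]} Fix a path decomposition attaining $\pw(G)$. Number the vertices in order of their last bags. Carry out (II) and (III) for all $k$ independently.
\item \textbf{[Localize]} Let $C$ be the component of $k$ in the subgraph induced on $\{1,\dots,k\}$. Choose $i\in C$ in the first bag that meets $C$.
\item \textbf{[Solve]} Row $k$ of $A$ is $0$ outside $C$, is $1$ at $i$, and on $C-\{i\}$ is
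\[
	-B[\{i\},C-\{k\}]\cdot B[C-\{i\},C-\{k\}]^{-1}.
\]
For the inverse, use the expressions that {\tt Invert} gives for the same submatrix of $\BB$.
\end{enumerate}

\begin{proof}[Proof of \thmref{thm:main}(i) and (ii)]
Suppose an algorithm is correct on a nonempty open set and uses at most $h$ rounds. It has finitely many paths, so one path is taken, with correct output, on a set in $\mathcal U$. By \L o\'s's theorem the algorithm follows that path on input $\BB$ and orthogonalizes $\BB$ over $\Gamma$. The matrices $A$, $A^{\sigma t}$, and $D=A\BB A^{\sigma t}$ have entries in $R_h$. Each block of $D$ is $J$ or a nonzero element, so
\[
	\BB^{-1}=A^{\sigma t}D^{-1}A
\]
has height at most $h+1$. By Propositions \ref{prop:height} and \ref{prop:H} and \lemref{lem:pw}, that height is $\pw(G)+1$. Thus $h\geq\pw(G)$. The complete graph has pathwidth $d-1$, so together with Section \ref{sec:elim} this proves (i).

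Now run {\tt DecomposeByPaths} on $\BB$. The matrix $\BB[C,C]$ is simple by \lemref{lem:pw}. Intersect the bags with $C$ and discard the empty ones. The first remaining bag contains $i$, and by the numbering the last contains $k$. So in the chain built from these bags, the proper terms have no $i$ in the support of their row spaces and no $k$ in the support of their column spaces. By \lemref{lem:delete}, $\BB[C-\{i\},C-\{k\}]$ is invertible of width at most $\pw(G)$. Hence the algorithm uses at most $\pw(G)$ rounds.

Row $k$ of $A$ annihilates the columns $C-\{k\}$ of $\BB$ by construction. It annihilates the other columns $j<k$ because those $j$ have no neighbor in $C$. The row is nonzero and $\BB[C-\{k\},C-\{k\}]$ is invertible, so $A_{kk}\neq0$. Thus $A$ is invertible and lower triangular, and $A\BB$ is upper triangular. Apply \lemref{lem:transfer} to the entries of $A$, to the $A_{kk}^{-1}$, and to the entries of $A\BB$ below the diagonal. It shows that the same conclusions hold for all $B$ in a nonempty open set. There $ABA^{\sigma t}$ is an upper triangular form, so it is diagonal.
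\end{proof}

%--------------------
\section{Detecting the radical}\label{sec:radical}

A decision algorithm need not produce an inverse, so part (iii) needs another idea. We show that one summand of rank one is enough to absorb one round. In this section $G$ is complete. By \lemref{lem:transfer}(b), elements of $R_0$ can be evaluated at every form.

\begin{lemma}\label{lem:rankone}
If $0\neq f\in R_0$, then $f(B_0)\neq0$ for some form $B_0$ of rank at most $1$.
\end{lemma}

\begin{proof}
Write $f$ as a sum of distinct monomials $B_{i_1j_1}\cdots B_{i_kj_k}$, each with a coefficient in $\Delta^{\otimes(k+1)}$, and fix one whose coefficient $c$ is nonzero. Suppose that $f$ vanishes on all forms of rank at most $1$. Scaling by $K_0$ shows that its component $f_k$ of degree $k$ does too. So $f_k(y\epsilon y^{\sigma t})=0$ for every column $y\in\Delta^d$.

This function of $y$ is the diagonal of a function additive in $2k$ columns, one for each occurrence of $y$ from left to right. Sum over the permutations of these columns as in \propref{prop:H}. Take column $2l-1$ to have the single entry $z_{2l-1}$ at $i_l$, and column $2l$ to have the single entry $z_{2l}$ at $j_l$. In the resulting vanishing sum, the coefficient of $z_1z_2^\sigma\cdots z_{2k-1}z_{2k}^\sigma$ is $c$ with $k$ tensor factors $\epsilon$ inserted. This is nonzero, contrary to \lemref{lem:indep}.
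\end{proof}

The next proof controls heights through Laurent series, a device also used in \cite[Section 3]{HS}.

\begin{prop}\label{prop:layers}
Let $S\subseteq R_h$ be a ring generated by $R_0$ and finitely many further elements. There is a homomorphism $\phi:S\to\Delta$, fixing $\Delta$, such that $\phi(\BB)$ is a form of rank at most $h$.
\end{prop}

\begin{proof}
For $h=0$, evaluate at the zero form. Assume the result for $h$ and let $S\subseteq R_{h+1}$. After enlarging $S$ we have a tower
\[
	R_0=S_0\subseteq S_1\subseteq\cdots\subseteq S_{h+1}=S,
\]
where $S_{j+1}$ is generated by $S_j$ and the inverses of a finite set $F_j\subseteq S_j-\{0\}$. Apply \lemref{lem:rankone} to a product of all the elements of $F_0$. This gives a form $B_0$ of rank at most $1$ at which none of them vanishes. Let $\theta$ be the embedding of \lemref{lem:transfer} for this $B_0$.

For $f\in F_0$, the polynomial $\theta(f)\in R_0[\tau]$ has constant term $f(B_0)$, which is a unit of $\Delta$. Hence $\theta(S_1)\subseteq R_0[[\tau]]$, and the first round has disappeared. Put $T_0=R_0$. Suppose that $1\leq j\leq h$ and $\theta(S_j)\subseteq T_{j-1}((\tau))$. Let $T_j$ be generated by $T_{j-1}$ and the inverses of the lowest nonzero coefficients of the series in $\theta(F_j)$. Then $\theta(S_{j+1})\subseteq T_j((\tau))$ and $T_j\subseteq R_j$.

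By induction there is a homomorphism $T_h\to\Delta$, fixing $\Delta$, that sends $\BB$ to a form $B_1$ of rank at most $h$. Applying it to coefficients, after $\theta$, gives a homomorphism $S\to\Delta((\tau))$ that sends $\BB$ to $B_0+\tau B_1$. The image lies in $\Delta(\tau)$, since it is obtained from $\Delta[\tau]$ by ring operations and inversions. It is finitely generated over $\Delta$, so it can be evaluated at some $\lambda\in K_0$. The composite sends $\BB$ to the form $B_0+\lambda B_1$, which has rank at most $h+1$.
\end{proof}

\begin{proof}[Proof of \thmref{thm:main}(iii)]
The upper bound is in Section \ref{sec:elim}. Let $r\geq1$, and suppose that an algorithm accepts every nonsingular form and uses at most $r-1$ rounds. The nonsingular forms are a nonempty open set, so the algorithm accepts $\BB$. The values computed in that run lie in $R_{r-1}$. Let $S\subseteq R_r$ be generated by $R_0$, those values, and the inverses of the nonzero ones.

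The homomorphism $\phi$ of \propref{prop:layers} sends the zero values to zero and the nonzero values to units. So every test has the same outcome on $\phi(\BB)$ as on $\BB$. The algorithm therefore accepts a form of rank at most $r$.
\end{proof}

%--------------------
\section{Closing remarks}

Flipping a bounded number of coins does not help with orthogonalization. The proof in Section \ref{sec:optimal} shows that an algorithm with fewer than $\pw(G)$ rounds fails on a set in $\mathcal U$. So any finite family of such algorithms has a common input on which all of them fail.

Pathwidth appears, in place of the height of an elimination tree, because {\tt Invert} may delete a row and a column with different indices. A path on $d$ vertices has no elimination tree of height below about $\log_2d$; see \cite{BGHK} for the relation between the two parameters. Yet one round suffices for generic tridiagonal forms: invert the off-diagonal entries and run the classical three-term recurrence.

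Finally, place distinct free variables over $\mathbb Q$ at the positions of $G$. By \thmref{thm:height} and \lemref{lem:pw} the inverse of this matrix has height $\pw(G)+1$. Since computing pathwidth is NP-hard \cite{ACP}, so is computing the height of the inverse of a linear matrix.

\end{document}
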